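# The Exact Price of Set-Preservation in Cross-Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-preserving calibrators turn a conformal p-value into an e-value without changing its prediction set. Averaging these e-values over $K$ folds of size $m$ gives a cross-conformal method with guaranteed $1-\alpha$ coverage. We determine how closely any such method can preserve the population prediction set. Merging rules that are valid under arbitrary exchangeable dependence are only as accurate as split conformal prediction with $O(m)$ points. The best valid function of the fold-wise p-values is as accurate as $\Theta(m\min\{m,\log K\})$ points, far fewer than the $mK$ available. We find the sharp constant as $m,K\to\infty$ at any relative rate. The lower bound allows randomized and non-monotone rules, and it is attained by a vote among the fold-wise sets at a raised level. For fixed $m$ and $K\to\infty$, preserving the set exactly multiplies the worst-case miscoverage by the sharp factor $(m+1)^{1/m}$. The case $m=1$ is the factor two of the jackknife+.

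---

Cross-conformal prediction (CCP) uses every observation for calibration, but guarantees only about $1-2\alpha$ coverage (Vovk, 2015; Barber et al., 2021). Alami et al. (2026) recover $1-\alpha$ coverage with a method called ECCP. It applies a set-preserving P2E calibrator to each fold, averages the e-values, and uses a randomized Markov inequality.

Their calibrator preserves each fold-wise set. It is natural to ask how well the *merged* set can be preserved. When all the fitted models agree, CCP recovers the population set with the accuracy of $mK$ calibration points. Could a better calibrator, or a different way of merging, do the same while remaining valid for every learner?

We show that this is impossible and identify what is achievable. Our contributions are as follows:

1. We show that no calibrator improves the order of accuracy of ECCP.
2. We construct a voting rule with finite-sample $1-\alpha$ coverage for every symmetric learner. It improves on ECCP by an unbounded factor.
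3. We prove a matching lower bound, including the constant, for all merging rules.
4. We deduce a lower bound on expected set size, and find the exact coverage cost of set-preservation for folds of fixed size.

## 1. Background and notations

Fix $\alpha\in(0,1)$. Implicit constants may depend on $\alpha$. We write $\pi_u$ for the $\mathrm{Bin}(m,u)$ law and $\mathrm{kl}(u,v)$ for the relative entropy of $\mathrm{Bernoulli}(u)$ with respect to $\mathrm{Bernoulli}(v)$.

### 1.1 Cross-conformal merging rules

Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be exchangeable, with $n=mK$ and $K\ge2$. The dataset $\mathcal D=(Z_1,\dots,Z_n)$ is divided into folds $\mathcal D_1,\dots,\mathcal D_K$ of size $m$. A *learner* is a measurable score $s(z;\mathcal D')$ that is symmetric in the training points $\mathcal D'$. The rank and p-value of a candidate $y$ in fold $k$ are
$$
R_k(y)=\sum_{Z\in\mathcal D_k}\mathbf 1\{s(Z;\mathcal D\setminus\mathcal D_k)\ge s((X_{n+1},y);\mathcal D\setminus\mathcal D_k)\},\qquad P_k(y)=\frac{1+R_k(y)}{m+1}.
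$$

**Definition 1.1.** A *rule* is any function $\phi:\{0,\dots,m\}^K\to[0,1]$. With an independent $U\sim\mathrm{Unif}(0,1)$, its prediction set is
$$
\mathcal C_\phi=\{y:\phi(R_1(y),\dots,R_K(y))<U\}.
$$
Let $\mathrm{err}(\phi)$ be the supremum of $\mathbb P(Y_{n+1}\notin\mathcal C_\phi)$ over all exchangeable laws and learners. The rule is *valid* if $\mathrm{err}(\phi)\le\alpha$.

Any procedure that decides on $y$ from its $K$ p-values and independent randomness defines a rule, namely its probability of excluding $y$.

### 1.2 Set-inflation

We measure efficiency in the *reference case*: the data are i.i.d., and the score $s(z)$ ignores the training set and has a continuous distribution. The population p-value and population set are
$$
P_\infty(x,y)=\mathbb P\big(s(Z_1)\ge s(x,y)\big),\qquad \mathcal C^\star_t=\{y:P_\infty(X_{n+1},y)>t\}.
$$
For a law $\nu$ on ranks, put $\phi[\nu]=\int\phi\,d\nu^{\otimes K}$. A candidate with $P_\infty=u$ has i.i.d. ranks with law $\pi_u$, so it is excluded with probability $h_\phi(u):=\phi[\pi_u]$.

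**Definition 1.2.** The *inflation* of $\phi$ beyond level $t$ is
$$
I_\phi(t)=\mathbb P\big(Y_{n+1}\in\mathcal C_\phi\setminus\mathcal C^\star_t\big)=\int_0^t\big(1-h_\phi(u)\big)\,du .
$$

Thus $I_\phi(\alpha)$ quantifies the failure of set-preservation, and it does not depend on the score distribution. Split conformal prediction with $n'$ calibration points has inflation of order $1/\sqrt{n'}$. In the reference case, CCP is split conformal prediction with $n'=mK$.

## 2. The optimal set-inflation

All proofs are in Appendix A.

### 2.1 Limitations of e-value merging

The coverage proofs for ECCP and its exchangeable variants use at most two facts: the ranks are uniform, and they are exchangeable. These facts cannot give more than the order of accuracy of one fold.

**Proposition 2.1.** *Suppose $\mathbb E\phi(R)\le\alpha$ for every exchangeable vector $R$ with uniform marginals on $\{0,\dots,m\}$. Then, for every $K$,*
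$$
I_\phi(\alpha)\ge\frac{\min\{\alpha,1-\alpha\}}{20\sqrt m}.
$$

This covers ECCP, ECCP-Exch and UR-ECCP-Exch with any p-to-e or P2E calibrator. It also covers the rules of Gasparin and Ramdas (2025) run at level $\alpha/2$.

### 2.2 Voting at a raised level

Choose $r\in\{1,\dots,m\}$ and a real $\ell\in[2,K]$. Let $V(y)=\#\{k:R_k(y)\ge r\}$, the number of fold-wise sets at level $r/(m+1)$ that contain $y$. Our prediction set is
$$
\{y:V(y)>\ell U\},\qquad\text{with rule}\quad\phi_{r,\ell}=(1-V/\ell)_+ .
$$
The choice $r=\lfloor\alpha(m+1)\rfloor$, $\ell=K$ gives ECCP with the all-or-nothing calibrator. We instead raise the level and require far fewer votes.

Let $\beta_i$ be the probability that a uniform $m$-subset of $\{1,\dots,n\}$ contains at least $r$ elements of $\{1,\dots,i\}$. Put
$$
\eta=(2\ell)^{-1/2},\qquad \kappa=\frac K\ell-\frac{\eta}{1-\eta}\ge0 .
$$

**Proposition 2.2.** *For all $m,K,r,\ell$ as above,*
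$$
\mathrm{err}(\phi_{r,\ell})\le\Gamma(r,\ell):=\frac{\eta r}{m+1}+\frac{1-\eta}{n+1}\sum_{i=0}^n(1-\kappa\beta_i)_+ .
$$

The bound depends on neither the data nor the learner, so $r$ and $\ell$ can be chosen in advance.

### 2.3 A matching lower bound

Define
$$
\rho=\max\{v\in[\alpha,1]:m\,\mathrm{kl}(v,\alpha)\le\log K\},\qquad\lambda=\frac{m(\rho-\alpha)}{\alpha(1-\alpha)} .
$$
Since $2(v-\alpha)^2\le\mathrm{kl}(v,\alpha)\le(v-\alpha)^2/(\alpha(1-\alpha))$, we have
$$
\lambda^2\asymp m\min\{m,\log K\}.\tag{1}
$$

**Theorem 2.3.** *Let $m,K\to\infty$ at any relative rate.*

*(a) Every sequence of valid rules satisfies*
$$
\liminf\ \lambda\, I_\phi(\alpha+x/\lambda)\ge e^{x-1}\qquad\text{for all }x\le1 .
$$
*This holds even if coverage is required only when the scores compared in each fold have no ties.*

*(b) Let $\xi\to0$ with $\xi\ge(\log K)^{-1/2}$. Take $r=\lfloor m\alpha+(1-\xi)m(\rho-\alpha)\rfloor$, and let $\ell$ be the largest value in $[2,K]$ with $\Gamma(r,\ell)\le\alpha$. Eventually $\ell$ exists, so $\phi_{r,\ell}$ is valid. Moreover, $\lambda I_{\phi_{r,\ell}}(\alpha+x/\lambda)\to e^{x-1}$ for all $x\le1$.*

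One rule is therefore optimal at all these levels simultaneously. At $x=0$,
$$
\min_{\phi\text{ valid}}I_\phi(\alpha)\sim\frac1{e\lambda}\sim
\begin{cases}
\dfrac1e\sqrt{\dfrac{\alpha(1-\alpha)}{2m\log K}}&\text{if }\log K=o(m),\\[3mm]
\dfrac{\alpha}{em}&\text{if }K\ge\alpha^{-m}.
\end{cases}
$$

For intuition, $K$ ranks reveal their common law only up to rank about $m\rho$. At that rank, $\pi_u$ grows with $u$ like $e^{\lambda u}$. A learner can shuffle the points whose population p-values lie in a short window around $\alpha$, which averages $e^{\lambda u}$ over the window. It can thereby make all these points resemble a single level below $\alpha$. A rule that excludes this level too often loses coverage.

## 3. Related Work

The closest work is Alami et al. (2026), from which we take the notions of set-preservation and set-inflation. Averaging conformal e-values over folds is due to Vovk (2025) and is studied experimentally by Vovk (2026). Voting among conformal sets is analyzed through Markov-type inequalities by Solari and Djordjilović (2022) and Gasparin and Ramdas (2024). Humbert et al. (2023) tune both a local level and a vote threshold, for a fixed score and i.i.d. data. Our rule has a similar form, but must remain valid when each score is trained on the other folds.

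Barber et al. (2021) prove that the factor two is sharp for the jackknife+, and obtain the upper bound by a tournament argument. Gasparin (2026) strengthens that argument to a convex-order bound on the pooled rank. Following Wang (2024), he obtains $1-\alpha$ coverage with a threshold spread over roughly $(0,2\alpha)$, whose inflation does not vanish.

Our counting inequality (3) extends the tournament argument to $(m+1)$-tuples. It is the $r$-unit version of the necessary condition for reduced-form auctions (Border, 1991). Our two-moment bound is a form of the inequality of Scarf (1958). Learners built from modular sums of the training data also appear in Bian and Barber (2023).

## 4. Prediction set size and folds of fixed size

**Expected size.** In the reference case, let $L(t)=\mathbb E|\mathcal C^\star_t|$. Assume that $L$ is convex and integrable on $(0,1]$, and twice continuously differentiable near $\alpha$ with $L''(\alpha)>0$. Absolute residuals with Gaussian noise are an example.

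**Corollary 4.1.** *As $m,K\to\infty$, every sequence of valid rules satisfies*
$$
\mathbb E|\mathcal C_\phi|-L(\alpha)\ge(1-o(1))\frac{L''(\alpha)}{2\lambda^2}.
$$
*If $\log K/\log m\to\infty$, the rule of Theorem 2.3(b) with $\xi=\sqrt{\log m/\log K}$ attains this bound. The rules of Proposition 2.1 have excess size $\Omega(1/m)$.*

**Folds of fixed size.** We can instead insist on the right set and ask what happens to coverage. Fix $m$. Call a sequence $\phi_K$ *asymptotically set-preserving* if $h_{\phi_K}(u)\to\mathbf 1\{u<\alpha\}$ as $K\to\infty$, for all $u\in(0,1)\setminus\{\alpha\}$.

**Theorem 4.2.** *For every $m\ge1$, $K\ge2$, rule $\phi$ and $u\in(0,1)$,*
$$
\mathrm{err}(\phi)\ge\min\{1,(m+1)^{1/m}u\}\,h_\phi(u).
$$
*Hence every asymptotically set-preserving sequence satisfies*
$$
\liminf_{K\to\infty}\mathrm{err}(\phi_K)\ge\min\{1,(m+1)^{1/m}\alpha\}.
$$
*The rule that excludes $y$ when at most $K\alpha^m$ of its p-values equal $1$ is asymptotically set-preserving and attains this bound.*

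The optimal factors for $m=1,2,3$ are $2$, $\sqrt3$ and $\sqrt[3]4$.

**Remark 4.3.** The lower bounds for general rules use exchangeable data that are not independent, and the one in Theorem 4.2 also uses ties. If $\phi$ is nonincreasing in each rank, as ECCP is, all our lower bounds for valid or set-preserving rules hold with i.i.d. data and no ties.

## 5. Conclusion

With $1-\alpha$ coverage for every learner, $K$ fold-wise p-values are worth $\Theta(\min\{m,\log K\})$ folds. E-value averaging extracts only a constant number of folds, and voting at a raised level attains the optimum.

The gain is asymptotic, and we claim no practical improvement at $K=5$ or $10$. Procedures that compare raw scores across models, such as the jackknife-minmax, lie outside our class. Two questions remain open. Is the size bound of Corollary 4.1 attained for smaller $K$? Can non-monotone rules do better if coverage is required only for i.i.d. data?

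## References

- Alami, N., Zakharia, J., and Ben Taieb, S. (2026). Set-preserving calibration from conformal p-values to e-values. *ICML*.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.* 17.
- Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* 59.
- Gasparin, M. (2026). Jackknife+: new insights, extensions and merging. arXiv:2612.13491.
- Gasparin, M. and Ramdas, A. (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.
- Gasparin, M. and Ramdas, A. (2025). Improving the statistical efficiency of cross-conformal prediction. *ICML*.
- Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. (2023). One-shot federated conformal prediction. *ICML*.
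- Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25.
- Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*.
- Solari, A. and Djordjilović, V. (2022). Multi split conformal prediction. *Statist. Probab. Lett.* 184.
- Vovk, V. (2015). Cross-conformal predictors. *Ann. Math. Artif. Intell.* 74.
- Vovk, V. (2025). Conformal e-prediction. *Pattern Recognition*.
- Vovk, V. (2026). Aggregation in conformal e-classification. arXiv:2605.07963.
- Wang, R. (2024). Testing with p\*-values: between p-values, mid p-values, and e-values. *Bernoulli* 30.
- Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57.

## Appendix A. Proofs of results

We drop the subscript $\phi$ from $h$ and $I$. Write
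$$
u_x=\alpha+x/\lambda,\qquad\Delta=m(\rho-\alpha),\qquad t_j=(j-m\alpha)/\Delta .
$$
When $m,K\to\infty$, (1) gives $\sqrt m=o(\lambda)$ and $\lambda=o(\sqrt n)$. By Taylor expansion, uniformly over $0\le j\le m$ and bounded $x$,
$$
\log\frac{\pi_{u_x}(j)}{\pi_\alpha(j)}=xt_j+O(m/\lambda^2)=xt_j+o(1).\tag{2}
$$

### A.1 Proof of Proposition 2.1

Let $\sigma=\min\{\alpha,1-\alpha\}/(4\sqrt m)$. For $u\in[\alpha-\sigma,\alpha]$,
$$
\frac{\pi_{u-\sigma}(j)\,\pi_{u+\sigma}(j)}{\pi_u(j)^2}=\Big(1-\frac{\sigma^2}{u^2}\Big)^j\Big(1-\frac{\sigma^2}{(1-u)^2}\Big)^{m-j}\ge\frac89 .
$$
By the AM–GM inequality, $\pi_{u-\sigma}+\pi_{u+\sigma}\ge\frac32\pi_u$.

Let $w$ equal $1$ on $[0,\alpha-2\sigma]$, $5/2$ on $[\alpha-\sigma,\alpha]$, and $0$ elsewhere. Then
$$
\int w(u)\pi_u(j)\,du\le\int_0^1\pi_u(j)\,du=\frac1{m+1}.
$$
Adding mass on constant vectors therefore completes $\int w(u)\pi_u^{\otimes K}du$ to an exchangeable law with uniform marginals. It follows that $\alpha\ge\int wh\ge\alpha+\sigma/2-\frac52I(\alpha)$, so $I(\alpha)\ge\sigma/5$. ∎

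### A.2 Proof of Proposition 2.2

By exchangeability, it suffices to treat a uniformly random ordering of fixed points $z_1,\dots,z_{n+1}$. The test index $t$ is uniform, and the folds are a uniform ordered partition of the other indices.

For an $(m+1)$-set $A$ and $t\in A$, let $R(t,A)$ be the rank of $z_t$ against the rest of $A$, under the score trained on the complement of $A$. Let $\varepsilon_t$ be the fraction of sets $A\ni t$ with $R(t,A)\ge r$.

**Counting.** At most $r$ elements of $A$ have rank below $r$. Thus, for every index set $S$,
$$
\binom nm\sum_{t\in S}\varepsilon_t\ge\sum_A(|A\cap S|-r)_+ .
$$
The right side depends only on $|S|$. Equality holds when the scores are fixed and strictly decreasing in $t$, and $S$ is an initial segment. In that case $\varepsilon_t=\beta_{t-1}$. Hence, for every learner,
$$
\sum_{t\in S}\varepsilon_t\ge\sum_{i=0}^{|S|-1}\beta_i .\tag{3}
$$
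The equality case also gives $\sum_{i=0}^n(1-\beta_i)=(n+1)r/(m+1)$.

**Variance.** Given $t$, two distinct folds form a uniform edge of the Kneser graph on the $m$-subsets of an $n$-set. Its eigenvalues are $(-1)^i\binom{n-m-i}{m-i}$ for $0\le i\le m$, where $i=0$ corresponds to constants (Lovász, 1979). After division by the degree, those with $i\ge1$ have modulus at most $m/(n-m)=1/(K-1)$. The votes are one function evaluated at the $K$ folds, so
$$
\mathbb E[V\mid t]=K\varepsilon_t,\qquad\operatorname{Var}(V\mid t)\le2K\varepsilon_t(1-\varepsilon_t).\tag{4}
$$

**A two-moment bound.** Let $V$ have mean $K\varepsilon$ and variance at most $2K\varepsilon(1-\varepsilon)$. Put $T=1-V/\ell$ and $z=K\varepsilon/\ell$. Then
$$
\mathbb ET_+\,\mathbb ET_-=\tfrac14\big[(\mathbb E|T|)^2-(\mathbb ET)^2\big]\le\tfrac14\operatorname{Var}T\le\eta^2z(1-\varepsilon).
$$
So either $\mathbb ET_+\le\eta(1-\varepsilon)$ or $\mathbb ET_-\le\eta z$. Since $\mathbb ET_+=1-z+\mathbb ET_-$,
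$$
\mathbb ET_+\le\psi(\varepsilon):=\max\{\eta(1-\varepsilon),\,1-(1-\eta)z\}=\eta(1-\varepsilon)+(1-\eta)(1-\kappa\varepsilon)_+ .\tag{5}
$$

The miscoverage is therefore at most $\frac1{n+1}\sum_t\psi(\varepsilon_t)$. Bound the first term of $\psi$ by (3) with $S$ the full set, and the second by (3) with $S=\{t:\kappa\varepsilon_t<1\}$. The result is $\frac1{n+1}\sum_i\psi(\beta_i)=\Gamma(r,\ell)$. ∎

### A.3 Proof of Theorem 2.3(a)

A *ranking scheme* takes a set of $m+1$ distinct labels in $[0,1]$ and a uniform seed, and measurably orders the labels, possibly with ties. The rank of a label is the number of other labels ahead of it or tied with it. Let $\nu_v$ be the law of the rank of $v$ when the other $m$ labels are i.i.d. uniform.

**Lemma A.1.** *For every scheme, some exchangeable law and learner give miscoverage $\int_0^1\phi[\nu_v]\,dv$. The compared scores have no ties if the scheme has none.*

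*Proof.* Let all $Y_i$ and $W_i$ be independent uniforms. Set $X_i=(W_i,Y_{(1)},\dots,Y_{(n+1)})$, where the $Y_{(j)}$ are the order statistics. These data are exchangeable.

From its training set, the learner recovers the set of $m+1$ responses that were left out. It orders them by the scheme, using as seed the sum of the training $W_i$ modulo one. It gives higher scores to labels that are further ahead.

The $K$ seeds are the image of the $K$ fold sums under the integer matrix $\mathbf 1\mathbf 1^\top-\mathrm{Id}$. This matrix is nonsingular, so it induces a surjective endomorphism of the torus and preserves the uniform law. The seeds are thus i.i.d. and independent of the responses. Given $Y_{n+1}=v$, the ranks are i.i.d. with law $\nu_v$. ∎

The next lemma makes a whole window of labels imitate one label. Since $\phi$ need not be monotone, the imitation must hold in total variation.

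**Lemma A.2.** *Fix $x_0<x<1$ with $e^x>(e-e^{x_0})/(1-x_0)$. Put $a=u_{x_0}$, $u=u_x$ and $b=u_1$. For large $m,K$, there is a scheme without ties such that $\nu_v=\pi_v$ for $v<a$ and $\nu_v=\nu$ for $v\in[a,b]$, where $d_{\rm TV}(\nu,\pi_u)=o(1/K)$.*

*Proof.* Let $\delta=b-a$. Among $m+1$ uniform labels, let $M$ be the number below $a$ and $N$ the number in $[a,b]$. In increasing order, the window labels occupy the ranks $J=\{M,\dots,M+N-1\}$. The current and desired occupation probabilities are
$$
p(j)=\mathbb P(j\in J)=(m+1)\int_a^b\pi_v(j)\,dv,\qquad q(j)=(m+1)\delta\,\pi_u(j).
$$
They have the same total mass.

*Step 1: the sign of $p-q$.* By (2), uniformly in $j$,
$$
\frac{p(j)}{q(j)}=(1+o(1))\Lambda(t_j),\qquad\Lambda(t)=\frac1{1-x_0}\int_{x_0}^1e^{t(y-x)}dy .
$$
By assumption $\Lambda(1)<1$. Fix $\zeta>0$ with $\Lambda<1$ on $[1,1+2\zeta]$, and put $j_2=\min\{m,\lceil m\alpha+(1+\zeta)\Delta\rceil\}$. Eventually $t_{j_2}\in[1,1+2\zeta]$ and $p(j_2)<q(j_2)$.

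The ratio $p/q$ is a mixture of exponentials in $j$, hence convex. So there is $j_1\le j_2$ such that $p>q$ below $j_1$ and $p\le q$ on $[j_1,j_2]$.

We also have
$$
\mathbb P(\mathrm{Bin}(m,b)>j_2)=o(1/K).\tag{6}
$$
This is trivial if $j_2=m$. Otherwise $\rho<1$, so $m\,\mathrm{kl}(\rho,\alpha)=\log K$. By (2) and the convexity of $\mathrm{kl}(\cdot,\alpha)$,
$$
m\,\mathrm{kl}(j_2/m,b)=m\,\mathrm{kl}(j_2/m,\alpha)+O(1)\ge(1+\zeta)\log K-O(1).
$$
Chernoff's bound gives (6).

*Step 2: the surplus is spread out.* Let $\tau=\sum_{j<j_1}(p-q)(j)$ and $j_0=\lfloor m\alpha\rfloor$. By the local limit theorem, uniformly for $v\in[a,b]$,
$$
-\partial_v\mathbb P(\mathrm{Bin}(m,v)\le j_0)=m\,\mathbb P(\mathrm{Bin}(m-1,v)=j_0)\sim\sqrt{\frac{m}{2\pi\alpha(1-\alpha)}} .
$$
Jensen's inequality gives $x>(x_0+1)/2$. So $u$ exceeds the midpoint of $[a,b]$ by a fixed fraction of $\delta$. Consequently, for some $c>0$,
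$$
\tau\ge\sum_{j\le j_0}(p-q)(j)\ge c\,(m+1)\delta^2\sqrt m .
$$

The law $\pi_v$ is unimodal with a mode within distance one of $mv$, so $\pi_v(j)|j-mv|\le1$. Hence $|\partial_v\pi_v(j)|\le1/(v(1-v))$, and
$$
\|p-q\|_\infty=O\big((m+1)\delta^2\big)=O(\tau/\sqrt m).
$$
Put $n_0=\lceil1+3m\delta/\min\{u,1-u\}\rceil$, which is $o(\sqrt m)$. Eventually
$$
n_0\|p-q\|_\infty\le\tau/2.\tag{7}
$$

*Step 3: crowded windows.* Integrating over the label of rank $j$ gives
$$
\mathbb E\big[2^N\mathbf 1\{j\in J\}\big]=2(m+1)\binom mj\int_a^b(2v-a)^j(1+b-2v)^{m-j}dv .
$$
Here $2v-a\le u+2\delta$ and $1+b-2v\le1-u+2\delta$. The expectation is thus at most $2q(j)e^{2m\delta/\min\{u,1-u\}}\le2^{n_0}q(j)$. By Markov's inequality,
$$
p_0(j):=\mathbb P(j\in J,\ N\le n_0)\ge p(j)-q(j).\tag{8}
$$

*Step 4: moving the surplus.* Given $(M,N)$, start from the vector $\omega=\mathbf 1_J$. If $N\le n_0$, subtract $(p-q)(j)/p_0(j)$ from every coordinate $j\in J$ below $j_1$. By (8), the coordinates stay nonnegative. The total amount removed, $k=k(M,N)$, satisfies $k\le n_0$ and $\mathbb Ek=\tau$.

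Split the event $\{k>0\}$ into $E_1$, where $M+N\le j_1$, and $E_2$, where $M+N>j_1$. Let $\tau_i=\mathbb E[k\mathbf 1_{E_i}]$. On $E_2$ we have $J\subset(j_1-n_0,j_1+n_0)$. Hence (7) gives $\tau_2\le\tau/2\le\tau_1$.

Let $d$ be the multiple of $(q-p)_+$ with total mass $\tau$. Then $d\le(q-p)_+$, and $d$ vanishes below $j_1$. Let $d'$ be its restriction to $j\ge j_1+n_0$. By (7), the mass $\tau'$ of $d'$ is at least $\tau/2$. Add to $\omega$ the vector
$$
\frac k{\tau_1}\Big(d-\frac{\tau_2}{\tau'}d'\Big)\quad\text{on }E_1,\qquad\frac k{\tau'}\,d'\quad\text{on }E_2 .
$$
In each case this vector is nonnegative, has mass $k$, and is supported strictly to the right of $J$. Its entries are at most one by (7). The expected addition is exactly $d$.

Now $\omega\in[0,1]^{\{M,\dots,m\}}$ has integer sum $N$, so it is a convex combination of indicators of $N$-subsets. Draw a subset accordingly, and assign its ranks to the window labels in uniformly random order. Put the labels below $a$ first, in increasing order. Give the remaining ranks to the labels above $b$.

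Each label $v<a$ keeps the law $\pi_v$. The window labels share a law $\nu$ with $(m+1)\delta\,\nu=\mathbb E\omega$. This vector equals $q$ below $j_1$ and $p+d$ elsewhere. It exceeds $q$ only above $j_2$, and there by at most $p$. The lemma now follows from (6). ∎

**Completing the proof.** Put $G(x)=\lambda I(u_x)$, so that $G'(x)=1-h(u_x)\in[0,1]$. Lemma A.2 gives $\phi[\nu]\ge h(u)-o(1)$. By validity and Lemma A.1,
$$
\alpha\ge a-I(a)+\delta\,(h(u)-o(1)).
$$
Multiplying by $\lambda$ and rearranging,
$$
G(x_0)+(1-x_0)G'(x)\ge1-o(1).\tag{9}
$$

Suppose (a) fails at some point. Along a subsequence witnessing the failure, $G$ converges locally uniformly to a nonnegative, nondecreasing, 1-Lipschitz function $G_\infty$.

For $x<1$, let $A=A(x)<x$ solve $(e-e^A)/(1-A)=e^x$. The left side is the mean of the exponential over $[A,1]$, so the solution is unique, and (9) holds for all $x_0<A$. Pass to the limit in (9), let $x_0\uparrow A$, and apply Fatou's lemma on intervals. With $H=1-G_\infty$, we obtain
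$$
(1-A)H'(x)\le-H(A)\qquad\text{for almost every }x<1 .
$$

The positive function $H_*(x)=1-e^{x-1}$ satisfies this relation with equality. Hence $Q=H/H_*$ satisfies
$$
Q'(x)\le w(x)\big(Q(x)-Q(A(x))\big),\qquad w(x)=\frac{e^{x-1}}{1-e^{x-1}} .
$$
Let $D(x)=\sup_{y\le x}(Q(x)-Q(y))\ge0$. Integration gives $D(x)\le\int_{-\infty}^xwD$. On $(-\infty,x]$, the function $D$ is bounded and $w$ is integrable, so Grönwall's inequality gives $D=0$.

Thus $Q$ is nonincreasing, and $Q\le Q(-\infty)\le1$. This says that $G_\infty(x)\ge e^{x-1}$ for $x<1$, and by continuity also for $x=1$. We have reached a contradiction. ∎

### A.4 Proof of Theorem 2.3(b)

Let $B(u)=\mathbb P(\mathrm{Bin}(m,u)\ge r)$. We have $r<m$ and $r-m\alpha\sim\Delta$, so $B(\alpha)\to0$.

**Size of the tail.** For $m\alpha<r<m$, Zubkov and Serov (2013) prove
$$
B(\alpha)\ge\mathbb P\Big(\mathcal N(0,1)\ge\sqrt{2m\,\mathrm{kl}(r/m,\alpha)}\Big).
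$$
By convexity, $m\,\mathrm{kl}(r/m,\alpha)\le(1-\xi)\log K$. So, eventually,
$$
KB(\alpha)\ge cK^\xi/\sqrt{\log K}\ge K^{\xi/2}.\tag{10}
$$

**Shape of the tail.** Let $v=u_x$ with $x$ bounded. For $j\ge r$, we have $\pi_v(j+1)/\pi_v(j)\le mv/r\le1-c\lambda/m$. The range $r\le j\le r+\sqrt m$ therefore carries a fraction $1-o(1)$ of $B(v)$. On this range $t_j\to1$, so (2) gives
$$
B(u_x)=(1+o(1))e^xB(\alpha),\quad\text{locally uniformly in }x.\tag{11}
$$

If $v=i/n$, the hypergeometric probability of $j$ in the sum defining $\beta_i$ is
$$
\pi_v(j)\,\frac{\mathbb P(\mathrm{Bin}(n-m,v)=i-j)}{\mathbb P(\mathrm{Bin}(n,v)=i)} .
$$
On the same range of $j$, the ratio tends uniformly to one by the local limit theorem, since $m/n\to0$ and $|j-mv|=O(\lambda)=o(\sqrt n)$. Thus
$$
\beta_i\ge(1-o(1))B(i/n)\quad\text{uniformly for bounded }\lambda|i/n-\alpha|.\tag{12}
$$

For $0<v\le\alpha$, termwise differentiation gives
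$$
\frac{B'(v)}{B(v)}\ge\frac{r-m\alpha}{v(1-v)}\ge c\lambda .\tag{13}
$$
So $B(u_x)\le e^{cx}B(\alpha)$ for $-\alpha\lambda\le x\le0$.

**Coverage.** Fix $\zeta\in(0,1)$ and consider $\ell_\zeta=e^{1-\zeta}KB(\alpha)$, which eventually lies in $[2,K]$. For this value, (10) gives $\eta\log K\to0$ and $\kappa\sim K/\ell_\zeta$. By (11) and (12), $\kappa\beta_i\ge(1-o(1))e^{x-1+\zeta}$ when $i/n=u_x$ with $x$ bounded.

The sequence $\beta_i$ is nondecreasing and $\lambda/n\to0$. So, for every fixed $T>0$,
$$
\begin{aligned}
\lambda\Big(\frac1{n+1}\sum_i(1-\kappa\beta_i)_+-\alpha\Big)&\le-T+\int_{-T}^1(1-e^{x-1+\zeta})_+\,dx+o(1)\\
&=-\zeta+e^{-T-1+\zeta}+o(1).
\end{aligned}
$$
Also $\lambda\eta\,(r/(m+1)-\alpha)\le\eta\lambda\Delta/m=O(\eta\log K)\to0$. Taking $T$ large shows that $\Gamma(r,\ell_\zeta)<\alpha$ eventually. As $\Gamma$ is continuous in $\ell$, the largest feasible $\ell$ exists and is at least $\ell_\zeta$.

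**Inflation.** We have $1-h(v)=\mathbb E\min\{1,V/\ell\}\le KB(v)/\ell$. By (11), (13) and dominated convergence,
$$
\lambda I(u_x)\le(1+o(1))\frac{KB(\alpha)}\ell\,e^x\le(1+o(1))e^{x-1+\zeta}.\tag{14}
$$
Let $\zeta\downarrow0$ and use part (a). ∎

### A.5 Proof of Corollary 4.1

Since $L$ is convex, nonincreasing and right-continuous with $L(1)=0$, we can write
$$
L(t)=L(1-)+\int(v-t)_+\,\mu(dv)\qquad(t<1)
$$
for a positive measure $\mu$ on $(0,1]$. This measure has density $L''$ near $\alpha$, and $\int v^2\mu(dv)<\infty$. Fubini's theorem gives
$$
\mathbb E|\mathcal C_\phi|-L(\alpha)\ge\int\big[I(v)-(v-\alpha)_+\big]\mu(dv)-L(1-)h(1),\tag{15}
$$
with equality when $h(0)=0$.

We first show that the last term can be absorbed. Consider the scheme that sorts the labels increasingly and then ties all labels above $v_1=(1+\alpha)/2$. If ties are allowed, Lemma A.1 gives $\int_0^{v_1}h+(1-v_1)h(1)\le\alpha$. This scheme is also realized by a fixed score on i.i.d. data. Hence
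$$
I(v)-(v-\alpha)\ge(1-v_1)h(1)\qquad\text{on }[\alpha,v_1].
$$
This controls $h(1)$ only up to a constant. **We therefore read the regularity assumption on $L$ in Section 4 as including continuity at $t=1$**, so that $L(1-)=0$ and the last term in (15) vanishes. This holds in the Gaussian example.

**Lower bounds.** Validity gives $\int_0^1h\le\alpha$, so the integrand in (15) is nonnegative. By Fatou's lemma and Theorem 2.3(a), $\lambda^2$ times the integral has limit inferior at least
$$
L''(\alpha)\int_{-\infty}^1(e^{x-1}-x_+)\,dx=\frac{L''(\alpha)}2 .
$$
For the rules of Proposition 2.1, $I(\alpha)\ge c/\sqrt m$ and $I$ is 1-Lipschitz. The interval $[\alpha-c/(2\sqrt m),\alpha]$ then contributes $\Omega(1/m)$ to (15).

**Attainment.** In the stated regime, (10) gives $\eta=o(m^{-2})=o(\lambda^{-2})$. Theorem 2.3(a) and (14) give $\ell\sim eKB(\alpha)$. Thus $\ell<K$, and $\Gamma(r,\ell)=\alpha$ by maximality.

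In the reference case, the $\varepsilon_t$ of Section A.2 are a permutation of the $\beta_i$. Since $\psi(\varepsilon)\le(1-K\varepsilon/\ell)_++\eta$, Jensen's inequality gives $\int_0^1h\ge\alpha-\eta$. Fix $v_0<\alpha$ close to $\alpha$, and split the integral in (15) into three ranges.

- For $v\ge u_2$, we have $KB(v)/\ell\ge1$, so $h(v)\le\eta$ by (5). The integrand equals $\alpha-\int_0^vh\le2\eta$. This range contributes $o(\lambda^{-2})$.
- For $v\le v_0$, (13) shows that $B(v)/v$ is increasing and that $I(v)=O(v^2e^{-c\lambda})$. This range also contributes $o(\lambda^{-2})$.
- On $[v_0,u_2]$, substitute $v=u_x$. Then $\lambda I(u_x)-x_+$ tends to $e^{x-1}-x_+$ for $x\le1$. It tends to zero on $[1,2]$, where it is nonnegative and nonincreasing. Domination follows from (13), so this range contributes $(1+o(1))L''(\alpha)/(2\lambda^2)$.

Since $h(0)=0$ for the voting rule, (15) is an equality. ∎

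### A.6 Proof of Theorem 4.2

**Lower bound.** Let $b=\min\{1,(m+1)^{1/m}u\}$ and $\bar p=b^{-1}\int_0^b\pi_v\,dv$. This is the rank law of a label in $[0,b]$ when all such labels are put first, in uniformly random order.

The ratio $\bar p/\pi_u$ is convex, and $\bar p(m)=b^m/(m+1)\le\pi_u(m)$. So $\{j:\bar p(j)\le\pi_u(j)\}$ is an interval ending at $m$, and $\bar p$ is stochastically smaller than $\pi_u$. Choose a Markov kernel $T$ that never decreases a rank and satisfies $\bar pT=\pi_u$.

Suppose $N\ge1$ labels lie in $[0,b]$. We claim that each can be given the rank law $\mathrm{Unif}\{0,\dots,N-1\}\,T$. The distribution function of this law belongs to the polytope of distribution functions on $\{0,\dots,m\}$ with
$$
F(j)\le\min\{1,(j+1)/N\}.
$$
An extreme point of this polytope meets the bound at each of its jumps. Otherwise, the constant stretch starting at that jump could be moved both up and down.

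An extreme point with jumps $j_1<\dots<j_d$ is realized as follows. List the $N$ labels first, in random order, followed by the others. Then tie the positions in each block $\{j_{i-1}+1,\dots,j_i\}$, where $j_0=-1$. Mixing these schemes proves the claim.

Averaging over $N$, every label $v\le b$ has $\nu_v=\bar pT=\pi_u$. Lemma A.1 gives $\mathrm{err}(\phi)\ge b\,h(u)$. For the asymptotic statement, let $K\to\infty$ and then $u\uparrow\alpha$.

**Attainment.** Take $r=m$, so that the rule excludes $y$ when $V\le K\alpha^m$. In the reference case $V\sim\mathrm{Bin}(K,u^m)$, so the rule is asymptotically set-preserving.

For any learner and any $\zeta>0$, let $S=\{t:\varepsilon_t\le\alpha^m+\zeta\}$. Here $\beta_i=\binom im/\binom nm$. If $S$ is nonempty, (3) gives
$$
\alpha^m+\zeta\ge\frac{\binom{|S|}{m+1}}{|S|\binom nm}\ge\frac1{m+1}\Big(\frac{(|S|-m)_+}n\Big)^m .
$$
By (4) and Chebyshev's inequality, a test index outside $S$ is excluded with probability at most $1/(2K\zeta^2)$. Therefore
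$$
\mathrm{err}(\phi)\le\big((m+1)(\alpha^m+\zeta)\big)^{1/m}+\frac1K+\frac1{2K\zeta^2}.
$$
Let $K\to\infty$ and then $\zeta\downarrow0$. ∎

### A.7 Proof of Remark 4.3

Use the i.i.d. data $(X_i,Y_i)=(W_i,Y_i)$ and the seeds of Lemma A.1. Let $[a,b]$ be the window of Lemma A.2, or of Section A.6 with $a=0$.

Outside the window, use the score $-y$. Inside it, rotate $y$ cyclically by $(b-a)$ times the seed, and use minus the result. There are almost surely no ties. A test label $v<a$ has i.i.d. ranks with law $\pi_v$. A test label in the window has i.i.d. ranks with law $\bar p=(b-a)^{-1}\int_a^b\pi_v\,dv$.

Both earlier constructions obtain their window law $\nu$ from $\bar p$ by moving mass to larger ranks. For nonincreasing $\phi$, we therefore have $\phi[\bar p]\ge\phi[\nu]$, and the same lower bounds follow. ∎
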